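# A Short Proof of the Conditions for Aperiodic Sampled-Data Washout Control of Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the exponential stabilization of the unknown zero-input equilibrium of an affine plant by a linear dynamic state-feedback controller, with sampling intervals ranging in $[T_1,T_2]$, $0<T_1\le T_2$. Giorgetti, Crocetti, Fravolini, and Ferrante showed that an observable controller achieves this goal if and only if it satisfies a rank condition and exponentially stabilizes the loop without drift. We give a short, self-contained proof of their theorem. The rank condition is obtained by averaging the controller update along one bounded solution. Stability of the drift-free loop is obtained by rescaling one inequality. The proof uses no limit sets and no external stability theorem, and it shows that the observability assumption can be dropped.

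## 1. Introduction

### 1.1 Motivation and Background

A feedback law that regulates a plant to an unforced equilibrium usually needs to know where that equilibrium is. When the plant has an unknown drift, this information is missing, and the controller must recover it from the measured state. Delayed and difference feedback are early answers to this difficulty; see Pyragas (1992) and Kokame et al. (2001). Washout controllers, whose output does not respond to constant measurements in steady state, are another. They are studied in continuous and discrete time in Hassouneh et al. (2004) and Takimoto and Yamamoto (2007).

The closest work to ours is Giorgetti et al. (2025), where washout control under aperiodic sampling is formulated in the hybrid framework of Goebel et al. (2012). Theorem 1 of that paper characterizes the observable controllers that solve the problem. Its necessity proof first identifies the $\omega$-limit sets of the closed loop, using an invariance theorem for hybrid systems and the observability matrix of the controller. It then passes through uniform attractivity and appeals to a theorem on homogeneous hybrid systems from Teel et al. (2013). We are not aware of another proof. For time-invariant affine systems in discrete time, a related link between convergence to a constant trajectory and stability of the linear part is given in Wieringa et al. (2026, Lemma III.2).

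### 1.2 Contributions

We prove Theorem 1 of Giorgetti et al. (2025) directly from the definition of exponential stability. The point is that the attractor does not have to be identified in order to prove necessity: its boundedness is enough.

- Along a solution in the attractor, the increments of the controller state average to zero. This gives the rank condition.
- The size of the attractor is negligible for large solutions. Since the drift-free loop is linear, this gives exponential stability of its origin, with the same constants.

Neither step uses observability, so the theorem holds for every controller of the form (3) below. Both devices are classical. Averaging along an orbit is the idea behind the Markov–Kakutani fixed point theorem, and rescaling is the basic tool for homogeneous systems, as in Teel et al. (2013). Our contribution is to observe that they replace the entire necessity argument. For sufficiency we keep the change of coordinates of Giorgetti et al. (2025).

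Section 2 sets up the problem, and Section 3 contains the whole proof. Section 4 records a consequence for design, and Section 5 works out an example with an unobservable controller.

### 1.3 Notation

We write $|x|$ for the Euclidean norm and $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$. The column obtained by stacking $x$ on $y$ is $(x,y)$, and $\operatorname{Im}V$ is the column space of a matrix $V$.

### 1.4 Preliminaries on hybrid systems

Solutions are understood as in Goebel et al. (2012). A solution $\phi$ is a function of the elapsed time $t$ and the number of jumps $j$. It starts in $\mathcal C\cup\mathcal D$, and it may follow a differential equation while in the flow set $\mathcal C$ or undergo a jump when in the jump set $\mathcal D$. It is *maximal* if it has no proper extension, and *complete* if $t+j$ is unbounded on its domain.

**Definition 1.** A nonempty compact set $\mathcal A$ is *globally exponentially stable* (GES) with constants $\kappa,\gamma>0$ if every maximal solution $\phi$ is complete and satisfies

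$$
|\phi(t,j)|_{\mathcal A}\le \kappa e^{-\gamma(t+j)}|\phi(0,0)|_{\mathcal A}\qquad\forall (t,j)\in\operatorname{dom}\phi. \tag{1}
$$

## 2. Problem Statement

### 2.1 Problem setting

The plant is

$$
\dot x_p=Ax_p+Bu_p+d, \tag{2}
$$

with state $x_p\in\mathbb R^{n_p}$, input $u_p\in\mathbb R^{n_u}$, and unknown constant drift $d\in\mathbb R^{n_p}$. Its set of unforced equilibria is

$$
\mathcal X_d:=\{x_p\in\mathbb R^{n_p}: Ax_p+d=0\}.
$$

The controller has state $\xi\in\mathbb R^{n_c}$. At each sampling time $t_k$ it performs the update

$$
\xi(t_k)=L\xi(t_k^-)+Gx_p(t_k^-),\qquad u_p(t_k)=K\xi(t_k^-)+Rx_p(t_k^-), \tag{3}
$$

and both values are held until the next sample.

**Assumption 1.** There are constants $0<T_1\le T_2$ such that $0\le t_1\le T_2$ and $T_1\le t_{k+1}-t_k\le T_2$ for all $k\ge1$.

This is our only standing assumption. The real matrices $A$ and $B$ are fixed but arbitrary. Giorgetti et al. (2025) also assume that $A$ is nonsingular, that $B$ has full column rank, and that the uncertainty on $(A,B)$ is norm bounded.

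### 2.2 Hybrid modeling

Let $q$ be the held input and $\tau$ a timer, and set $z:=(x_p,\xi,q)\in\mathbb R^n$. The closed loop is the hybrid system

$$
\mathcal H_d:\quad
\begin{cases}
\dot z=\mathrm Fz+\mathrm B_fd,\quad \dot\tau=1, & (z,\tau)\in\mathcal C:=\mathbb R^n\times[0,T_2],\\
z^+=\mathrm Jz,\quad \tau^+=0, & (z,\tau)\in\mathcal D:=\mathbb R^n\times[T_1,T_2],
\end{cases} \tag{4}
$$

where

$$
\mathrm F:=\begin{bmatrix}A&0&B\\0&0&0\\0&0&0\end{bmatrix},\qquad
\mathrm B_f:=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad
\mathrm J:=\begin{bmatrix}I&0&0\\G&L&0\\R&K&0\end{bmatrix}.
$$

**Fact 1.** A maximal solution to (4) exists from every point of $\mathcal C$. Every maximal solution stays in $\mathcal C$, is complete, and jumps infinitely often.

Indeed, the flow is affine and has no finite escape time. From any point of $\mathcal C$ one can therefore flow until $\tau=T_2$, jump back into $\mathcal C$, and repeat. No flow interval lasts longer than $T_2$.

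The problem posed in Giorgetti et al. (2025) is the following.

**Problem 1.** Find $(L,G,K,R)$ such that, for every $d\in\mathbb R^{n_p}$, some nonempty compact set

$$
\mathcal Q_d\subset\mathcal X_d\times\mathbb R^{n_c}\times\{0\}\times[0,T_2]
$$

is GES for $\mathcal H_d$.

## 3. Main Results

Define

$$
U:=\begin{bmatrix}R\\G\end{bmatrix},\qquad V:=\begin{bmatrix}K\\L-I\end{bmatrix},
$$

so that at every jump

$$
Ux_p+V\xi=(q^+,\ \xi^+-\xi). \tag{5}
$$

We begin with the algebraic necessary condition.

**Proposition 1.** *If $(L,G,K,R)$ solves Problem 1, then*

$$
\operatorname{rank}\begin{bmatrix}R&K\\G&L-I\end{bmatrix}=\operatorname{rank}\begin{bmatrix}K\\L-I\end{bmatrix}, \tag{6}
$$

*that is, $\operatorname{Im}U\subset\operatorname{Im}V$.*

**Proof.** Since $\mathcal X_d$ is nonempty for every $d$, the square matrix $A$ is onto, hence nonsingular. Fix $p\in\mathbb R^{n_p}$ and take $d=-Ap$, so that $\mathcal X_d=\{p\}$.

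By (1), a maximal solution starting in $\mathcal Q_d$ stays in $\mathcal Q_d$. Along it, $x_p\equiv p$ and $q\equiv0$, and the values $\xi_j$ of the controller state after $j$ jumps form a bounded sequence. Averaging (5) over the first $N$ jumps gives

$$
Up+V\Big(\frac1N\sum_{j=0}^{N-1}\xi_j\Big)=\Big(0,\ \frac{\xi_N-\xi_0}{N}\Big)\longrightarrow0\qquad\text{as }N\to\infty.
$$

The subspace $\operatorname{Im}V$ is closed, so $Up\in\operatorname{Im}V$. ∎

The next statement is Theorem 1 of Giorgetti et al. (2025), without the hypothesis that $(L,K)$ is observable.

**Theorem 1.** *Under Assumption 1, $(L,G,K,R)$ solves Problem 1 if and only if*

*(i) condition (6) holds, and*

*(ii) the set $\mathcal A_0:=\{0\}\times[0,T_2]\subset\mathbb R^{n+1}$ is GES for $\mathcal H_0$.*

**Proof.** *Proof of necessity.* Item (i) is Proposition 1. For item (ii), let $\mathcal Q_0$ be GES for $\mathcal H_0$ with constants $\kappa,\gamma$, and put $r:=T_2+\max_{a\in\mathcal Q_0}|a|$. By the triangle inequality,

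$$
|z|-r\le|(z,\tau)|_{\mathcal Q_0}\le|z|+r\qquad\forall(z,\tau)\in\mathcal C.
$$

If $(z,\tau)$ is a maximal solution to $\mathcal H_0$, then by linearity so is $(sz,\tau)$ for every $s>0$. Applying (1) to the latter gives

$$
s|z(t,j)|-r\le\kappa e^{-\gamma(t+j)}\big(s|z(0,0)|+r\big).
$$

Divide by $s$ and let $s\to\infty$. Since $|(z,\tau)|_{\mathcal A_0}=|z|$ on $\mathcal C$, the resulting inequality is (1) for $\mathcal A_0$.

*Proof of sufficiency.* By (i), there is a matrix $M$ with $U+VM=0$. For $p\in\mathbb R^{n_p}$, put $\bar z(p):=(p,Mp,0)$. Then

$$
\mathrm J\bar z(p)=\bar z(p),\qquad \mathrm F\bar z(p)=\mathrm B_fAp. \tag{7}
$$

If $Ap=0$, then (7) shows that $\mathcal H_0$ has a complete solution with $z\equiv\bar z(p)$, and (ii) forces $p=0$. Thus $A$ is nonsingular.

Given $d$, take $p=-A^{-1}d\in\mathcal X_d$. By (7), $(z,\tau)$ is a maximal solution to $\mathcal H_d$ if and only if $(z-\bar z(p),\tau)$ is a maximal solution to $\mathcal H_0$. Translations preserve distances, so (ii) implies that

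$$
\mathcal Q_d:=\{(-A^{-1}d,\ -MA^{-1}d,\ 0)\}\times[0,T_2] \tag{8}
$$

is GES for $\mathcal H_d$. This set has the form required in Problem 1. ∎

**Remark 1.** Both halves of the proof preserve $\kappa$ and $\gamma$. Hence, if Problem 1 is solved, the constants that work for $d=0$ work for the sets (8) for all $d$. In particular, for each $d$, the $z$-components of all maximal solutions to $\mathcal H_d$ converge to the same point. This convergence is Lemma 1 of Giorgetti et al. (2025). There it is an ingredient of the proof and requires observability. Here it is a consequence of the theorem.

**Remark 2.** The sufficiency argument, including the deduction that $A$ is nonsingular, is that of Giorgetti et al. (2025), written in terms of the single matrix $M$. The controller component of the set (8) is displayed there as zero. In general it is $-MA^{-1}d$.

## 4. Controller Design

Theorem 1 shows that every solution to Problem 1, observable or not, has the structure of a washout filter.

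**Proposition 2.** *Under Assumption 1, $(L,G,K,R)$ solves Problem 1 if and only if item (ii) of Theorem 1 holds and, for some matrix $M$, the update (3) reads*

$$
\xi^+=Mx_p+L(\xi-Mx_p),\qquad q^+=K(\xi-Mx_p). \tag{9}
$$

*In that case $M$ is unique.*

**Proof.** The update has the form (9) exactly when $G=(I-L)M$ and $R=-KM$, that is, when $U+VM=0$. Such an $M$ exists if and only if (6) holds, so the equivalence follows from Theorem 1.

If $V\eta=0$, then $\mathcal H_0$ has a complete solution with $z\equiv(0,\eta,0)$, and (ii) gives $\eta=0$. Hence $V$ is injective and $M$ is unique. ∎

**Remark 3.** The form (9) does not involve $A$ or $B$. For a family of uncertain plants, a controller of this form therefore solves Problem 1 for every member exactly when (ii) holds for every member. For norm-bounded uncertainty and a particular controller structure, sufficient matrix inequalities for (ii) are given in Giorgetti et al. (2025, Section 4).

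## 5. Numerical Example

Take the unstable scalar plant $A=B=1$, with $T_1=\ln1.9$ and $T_2=\ln2.1$, and the controller

$$
L=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad G=\begin{bmatrix}-4\\1/2\end{bmatrix},\qquad K=\begin{bmatrix}1&0\end{bmatrix},\qquad R=-4.
$$

The second controller state is a low-pass estimate of the equilibrium that is not fed back, so $(L,K)$ is not observable. Item (i) holds with $M=(4,1)$.

To check item (ii), set $d=0$ and $w:=\xi_1-2x_p$. For a sampling interval of length $h$, write $e^h=2-\varepsilon$, where $|\varepsilon|\le0.1$. The values just before two consecutive jumps are related by

$$
x_p'=\varepsilon x_p+(1-\varepsilon)w,\qquad w'=2\varepsilon(w-x_p),\qquad \xi_2'=\tfrac12(\xi_2+x_p).
$$

The norm $\nu:=\max\{|x_p|,\,2|w|,\,|\xi_2|/2\}$ therefore satisfies

$$
\nu'\le\max\{0.65,\ 0.6,\ 0.75\}\,\nu=\tfrac34\nu.
$$

After a jump, $z$ is a linear function of the preceding value of $(x_p,w,\xi_2)$, and each flow lasts at most $T_2$. Hence $|z(t,j)|\le c\,(3/4)^j|z(0,0)|$ for a constant $c$ independent of the solution. Since $t\le(j+1)T_2$, item (ii) follows.

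By Theorem 1 and (8), the set $\{(-d,-4d,-d,0)\}\times[0,T_2]$ is GES for $\mathcal H_d$ for every $d$.

## 6. Conclusion

We gave an elementary proof of the necessary and sufficient conditions of Giorgetti et al. (2025) for washout control of affine plants with sampling intervals in $[T_1,T_2]$. Necessity follows from one average and one rescaling, and sufficiency from a translation. The proof also shows that the conditions remain valid for unobservable controllers.
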